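\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\sym}{\mathrm{sym}}

\title{\bf The Price of Hiding a Key: Task-Independent Bounds for\\ Locally Differentially Private Key-Value Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In key-value data collection under local differential privacy (LDP), a user must hide both her value and whether she holds the key. Existing protocols treat one value type and one statistic at a time. We bound the cost of hiding the key for all value types and all statistical tasks on i.i.d.\ users. Let the key have frequency $f$, and put $\epsilon_f=\ln(1+f(e^\epsilon-1))$. Our main theorem shows that any $\epsilon$-LDP protocol with $n$ users, however interactive, can be simulated in the same number of rounds by $O(n(f+e^{-\epsilon}))$ users who are known to hold the key and whose budget is slightly above $\epsilon_f$. For one-round protocols in which all users run the same randomizer, a correlated perturbation gives the reverse simulation at a budget slightly below $\epsilon_f$. If each user has at most one pair, it serves all keys of frequency at least $f$ at once. When $f(e^\epsilon-1)\le 1/10$, the one-round sample complexity of every task is $\Theta\big(e^\epsilon/(f^2(e^\epsilon-1)^2)\big)$ times its complexity without keys at budget $1/5$. With $r$ rounds the lower bound is unchanged and the upper bound loses a factor $r$. The case $f=1$ shows that, for $\epsilon\le1/5$, the one-round sample complexity of every task scales as $1/\epsilon^2$, with no logarithmic factors. All comparisons allow an arbitrarily small fixed loss in success probability. The constants do not depend on the task or the domain.
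\end{abstract}

\section{Introduction}

Local Differential Privacy (LDP) \cite{dmns,klnrs} lets an untrusted server learn about a population from messages that users randomize themselves. Optimal protocols are known for many tasks in which every user holds a sample from the distribution of interest. Often, however, the sample is attached to a key that only some users hold, and holding the key is itself sensitive.

As a motivating example, let the key be a medication. The value may be a dose, a list of side effects, or a vector of test results. For each medication, the server may want a mean, a quantile, a hypothesis test, or a fitted model. There is an LDP literature on each of these tasks, but it does not say what happens when the relevant patients must stay hidden among all the others.

Ye et al.\ \cite{privkv} and Gu et al.\ \cite{pckv} studied this setting for the mean of a scalar value. The PCKV framework of Gu et al.\ perturbs key and value in a correlated way, so that their two budgets overlap. They proposed extending this idea to other hybrid data types. Two questions arise. How much of the budget and of the population is left for the value once the key is hidden? And could a protocol designed for one particular task, perhaps using interaction, do much better than a generic correlated perturbation?

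We address both questions by reductions that do not refer to the task. For a key of frequency $f\in(0,1]$ and a budget $\epsilon>0$, define
\begin{equation}\label{eq:par}
\lambda=f(e^\epsilon-1),\qquad \epsilon_f=\ln(1+\lambda),\qquad
w=\frac{1+\lambda}{e^\epsilon},\qquad \rho=w\Big(\frac{\lambda}{1+\lambda}\Big)^2 .
\end{equation}
Note that $w=f+(1-f)e^{-\epsilon}\le1$. Call a user \emph{plain} if she is known to hold the key. Informally, $n$ users with a hidden key are worth $nw$ plain users with budget $\epsilon_f$. For small $\lambda$, they are also worth $n\rho$ plain users with a constant budget. The precise contributions, all for i.i.d.\ users, are as follows.

(1) We give a correlated perturbation that accepts an arbitrary value protocol and runs it for every key of frequency at least $f$, when each user has at most one pair. The frequencies need not be known. For a one-round value protocol with a common randomizer, it extracts $\Omega(nw)$ plain users at a budget slightly below $\epsilon_f$ (Theorems~\ref{thm:priv} and~\ref{thm:mech}).

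(2) Our main result is the converse (Theorem~\ref{thm:comp}). Every protocol with a hidden key can be simulated by $O(nw)$ plain users at a budget slightly above $\epsilon_f$. If $\lambda\le1/10$, it can be simulated by $O(n\rho)$ plain users at budget $1/5$. The protocol may be fully interactive, and the number of rounds is preserved.

(3) We deduce two-sided bounds on the sample complexity of every task (Theorem~\ref{thm:law}). For one-round protocols and $\epsilon\le1/5$, the sample complexity is a quantity depending only on the task, divided by $f^2\epsilon^2$, up to a constant factor and a small fixed change in the failure probability. With $r$ rounds the lower bound is the same and the upper bound loses a factor $r$.

To our knowledge, (3) is new even for $f=1$. The rule that local privacy leaves an effective sample size of $n\epsilon^2$ \cite{djw} has been confirmed for many individual tasks. For one-round protocols, it now holds for all tasks.

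\section{Related Work}

PrivKV \cite{privkv} and PCKV \cite{pckv} estimate key frequencies and scalar means. Zhou et al.\ \cite{zhou} and Wang et al.\ \cite{wang} obtain optimal or nearly optimal rates for the related problem of averaging sparse vectors. Naim et al.\ \cite{naim} study sums over private groups, and Friedberg and Rogers \cite{fr} study tests across private groups. Each of these works fixes the statistic.

Among general results, Kasiviswanathan et al.\ \cite{klnrs} relate LDP to statistical queries up to polynomial factors. Duchi et al.\ \cite{djw} show that an $\epsilon$-LDP channel contracts divergences by $O(\epsilon^2)$ for small $\epsilon$. This yields lower bounds, but it does not convert a protocol at one budget into a protocol at another. Edmonds et al.\ \cite{enu} characterize one-round protocols for linear queries, and Joseph et al.\ \cite{jmnr} compare models of interaction.

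The result closest to our converse is due to Joseph, Mao and Roth \cite{jmr}. Using the noisy-channel simulation of Braverman and Mao \cite{bm}, they relate sequentially interactive sample complexity to communication complexity divided by $\epsilon^2$. In their problems every user holds one of two fixed inputs, and the tight reduction does not preserve rounds. Ben-David and Blais \cite{bb} prove a related exchange of weak for strong queries to the bits of a fixed string. In our setting the input distribution is arbitrary.

We borrow several ideas. The formula for $\epsilon_f$ is that of amplification by subsampling \cite{bbg}. Our mechanism generalizes PCKV-UE, with fake values drawn from the privacy blanket of \cite{blanket}. Writing a private strategy on two inputs as a post-processing of randomized response is due to Kairouz et al.\ \cite{kov}; see also \cite{vw}. Correlating many randomized responses to save pure-LDP budget appears in \cite{bns,oww}. Our entropy bound was suggested by the Poisson approximation argument of \cite{khj}. Theorem~\ref{thm:dil} uses a Bernoulli factory \cite{ko} and a variant of the one-bit reduction of \cite{bs}.

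\section{Preliminaries}

\textbf{Protocols.} In each of $r$ rounds, every user posts a message from a finite alphabet, having seen all earlier rounds. The server then computes an output. We order the messages by round and then by user, and call a prefix $h$ of this sequence a \emph{history}. The server may choose the protocol using public coins. Our reductions apply separately to each value of these coins.

A \emph{strategy} of a user specifies the law of her message in each round. We identify it with its weight $s(h)$, the product of the probabilities that it gives to her own messages in $h$. We use two facts.
\begin{itemize}
\item[(F1)] If the users play $s_1,\dots,s_n$, then $h$ has probability $\prod_i s_i(h)$.
\item[(F2)] An affine combination of strategies is a strategy whenever it is nonnegative.
\end{itemize}
For (F2), note that strategies are exactly the nonnegative functions with $s(\emptyset)=1$ that satisfy three linear conditions: $\sum_z s(hz)=s(h)$ when the user speaks, $s(hz)=s(h)$ when someone else speaks, and $s(h)$ does not depend on the others' messages in the latest round of $h$. A user with a random input, or with private coins kept across rounds, plays the corresponding average strategy.

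\begin{definition}[\textbf{LDP}]
Let $q_i(x)=q_i(x;\cdot)$ be the strategy of user $i$ on input $x$. The protocol is $\epsilon$-LDP if $q_i(x;h)\le e^\epsilon q_i(x';h)$ for all $i,x,x',h$.
\end{definition}

This is the fully interactive model. The budget applies to the whole transcript and need not be split among rounds. A protocol is \emph{symmetric} if it has one round and, given the public coins, $q_i$ does not depend on $i$. Both PCKV mechanisms are symmetric.

\textbf{Distances.} We use total variation (TV) distance and Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$.

\section{Key-Value Data Collection under LDP}

\subsection{Problem Statement}

\textbf{System Model.} Values lie in an arbitrary measurable space $\mathcal V$, and users are i.i.d. A user holds key $k$ with probability $f_k$, and in that case its value has an unknown law $P_k$. Unless stated otherwise, she holds at most one pair.

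For a single key with value law $P$ we compare two settings. In a \emph{plain protocol}, each user has an input $V\sim P$. In a \emph{keyed protocol}, she has an input $V\sim P$ with probability $f$ and the input $\bot$ otherwise. A protocol for many keys yields a keyed protocol for any one of them: fix the law of the remaining data and average the strategies over it. Lower bounds for keyed protocols therefore apply to many keys.

\textbf{Threat Model.} The adversary sees the transcript and the public coins. Users follow the protocol. The LDP inequality must hold for all pairs of inputs, including $\bot$ and pairs with different keys.

\textbf{Objectives and Challenges.} One protocol \emph{$\delta$-simulates} another if their output laws are within TV distance $\delta$ for every $P$. We seek simulations in both directions between keyed and plain protocols. The hard direction is from keyed to plain. The $n$ users have independent values, while the simulator may have far fewer values even than the $nf$ holders. Matching the law of each message is not enough, since the output may depend on the joint law in any way.

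\subsection{PCKV}

In PCKV-UE \cite{pckv}, a user reports one coordinate for each key. A coordinate is either blank or a sign. For the key she holds, the sign is a noisy version of her value. For the other keys, it is a uniformly random fake. The recommended allocation gives the value the budget $\epsilon$ and the key the budget $\ln((e^\epsilon+1)/2)$. The analysis relies on the fake signs cancelling in a sum, and the allocation is optimized within this family of mechanisms. We keep the format of the reports and remove both restrictions.

\section{Proposed Framework and Mechanisms}

\subsection{Perturbation Mechanism}

A \emph{role} is the family of strategies $(q(v))_{v\in\mathcal V}$ of one user in a plain protocol. It is \emph{$\mu$-anchored} if there are a strategy $\nu$ and a number $a\in(0,1]$ such that
\begin{equation}\label{eq:anchor}
a\nu\le q(v)\le(1+\mu)\,a\nu\qquad\text{for all }v .
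\end{equation}
Evaluating at the empty history gives $1-a\le\mu/(1+\mu)$. The roles of a one-round $\epsilon'$-LDP protocol are $(e^{\epsilon'}-1)$-anchored, with $a\nu=\inf_v q(v)$. The roles of any $\epsilon'$-LDP protocol are $(e^{2\epsilon'}-1)$-anchored, with $a=e^{-\epsilon'}$ and $\nu=q(v_0)$ for a fixed $v_0$. The anchor $\nu$ takes the place of the fake value.

\begin{algorithm}[h]
\caption{Correlated perturbation for an arbitrary value protocol}\label{alg:mech}
\begin{algorithmic}[1]
\REQUIRE $\xi\in(0,1/2)$, $b=\xi w$, and for each key a $(1-2\xi)\lambda$-anchored role $(q,\nu,a)$.
\FOR{each key $k$, independently}
\STATE If the user does not hold $k$, she raises a flag with probability $ba$ and then plays $\nu$.
\STATE If she holds $\langle k,v\rangle$, she raises a flag with probability $ba+b(1-a)/f$ and then plays the strategy proportional to $a\nu+(q(v)-a\nu)/f$.
\STATE The flag is sent with the first message. Without a flag, coordinate $k$ stays blank.
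\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Budget Composition}]\label{thm:priv}
Algorithm~\ref{alg:mech} is $\epsilon$-LDP for users with at most one pair, for any number of keys and rounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:priv}.\end{proof}

\textbf{Interpretation of Theorem~\ref{thm:priv}.} Suppose that $f_k=f$. Averaged over holders and non-holders, the weight of a flagged report is exactly $b\,\E_{V\sim P_k}q(V)$. So a flagged user behaves exactly like a plain user. As in PCKV, a holder may spend almost all of $\epsilon$ on her value. The fake reports dilute what the server sees to about $\epsilon_f$.

\subsection{Aggregation and Estimation}

For each key, the server runs the value protocol on flagged users. If $f_k>f$, their reports carry too much signal. The server estimates $f_k$ from separate users in the first round and replaces a suitable fraction of the reports by fakes.

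\begin{theorem}[\textbf{From Plain to Keyed}]\label{thm:mech}
For $\delta,\eta\in(0,1)$ there is $C=C(\delta,\eta)$ such that the following holds. For each key $k$, let $\Pi_k$ be an $r$-round plain protocol with at most $N$ users and $\mu$-anchored roles, where $\mu\le(1-\eta)\lambda$. Then there is an $r$-round $\epsilon$-LDP protocol with
\[
n\le CN\,(1+\ln(1+\mu))/w
\]
users, each holding at most one pair, whose $k$-th output $\delta$-simulates $\Pi_k$ for each key with $f_k\ge f$. It does not need to know the $f_k$. If every $\Pi_k$ is symmetric, then $n\le CN/w$ suffices.
\end{theorem}
\begin{proof}See Appendix~\ref{app:mech}.\end{proof}

The guarantee concerns the output for each key separately.

\textbf{Several Pairs per User.} Suppose that a user has up to $\ell$ pairs with distinct keys. She pads her set to size $\ell$ with dummy keys. The server gives her a public subset containing each real or dummy key independently with probability $1/\ell$, and she keeps a uniformly random one of her pairs in that subset, if there is one. Given that she holds $k$ and that $k$ is in her subset, she keeps it with probability $1-(1-1/\ell)^\ell\ge1/2$, whatever her data. For key $k$, use only the users whose subset contains $k$. Theorem~\ref{thm:mech} then holds with $O(\ell)$ times as many users, and with $f/2$ in place of $f$ in \eqref{eq:par}. Padding-and-Sampling alone replaces $f$ by $f/\ell$, which divides $\rho$ by about $\ell^2$ when $\lambda\le1$. A linear dependence on $\ell$ was known for means \cite{zhou,wang}. We do not claim that it is optimal for every task.

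\subsection{Optimality: Simulating Any Keyed Protocol}\label{sec:comp}

\begin{theorem}[\textbf{From Keyed to Plain}]\label{thm:comp}
For $\delta,\eta\in(0,1)$ there is $C=C(\delta,\eta)$ such that the following holds for all $\epsilon>0$, $f\in(0,1]$ and $\lambda'\ge(1+\eta)\lambda$. Every $r$-round $\epsilon$-LDP keyed protocol with $n$ users is $\delta$-simulated by an $r$-round plain protocol that is $\ln(1+\lambda')$-LDP and has at most
\[
\frac{C\,n\rho}{\min\{1,\lambda'\}^2}
\]
users. If the keyed protocol is symmetric, so is the plain one.
\end{theorem}
\begin{proof}See Appendix~\ref{app:comp}.\end{proof}

We describe the simulator here. Put
\[
u=\frac1{e^\epsilon+1},\qquad \kappa=\frac{\lambda}{1-u},\qquad \tau=\min\{1,\lambda'\},
\]
and note that
\begin{equation}\label{eq:kappa}
\kappa u=\lambda e^{-\epsilon},\qquad u+\kappa u\le w,\qquad \kappa^2u\le2(1+\lambda)\rho .
\end{equation}
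For a user $i$ of the keyed protocol and a value $v$, define
\[
s_i^1(v)=\frac{e^\epsilon q_i(v)-q_i(\bot)}{e^\epsilon-1},\qquad
s_i^0(v)=\frac{e^\epsilon q_i(\bot)-q_i(v)}{e^\epsilon-1}.
\]
These are strategies by LDP and (F2), and
\begin{equation}\label{eq:kov}
q_i(\bot)=u\,s_i^1(v)+(1-u)\,s_i^0(v),\qquad q_i(v)=(1-u)\,s_i^1(v)+u\,s_i^0(v).
\end{equation}
Thus a user who knows $v$ can imitate either input by drawing one hidden bit. Each plain user, whom we call a \emph{worker}, will imitate many keyed users and correlate their bits as follows. Write $\Delta\psi(j)=\psi(j+1)-\psi(j)$.

\begin{lemma}[\textbf{Correlated Bits}]\label{lem:psi}
Let $\lambda'\ge(1+\eta)\lambda$ and $c=2^{-20}\eta$, and let $m\ge2$ be an integer with $m\rho\le c\tau^2$. Then $\kappa u\le1/2$, and there is $\psi:\{0,\dots,m\}\to[1/2,\infty)$ such that
\begin{gather*}
\max\psi\le(1+\lambda')\min\psi,\qquad 0\le\Delta\psi\le2\kappa,\\
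\E\,\psi(\mathrm{Bin}(m,u))=1,\qquad \E\,\Delta\psi(\mathrm{Bin}(m-1,u))=\kappa .
\end{gather*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:psi}.\end{proof}

\begin{algorithm}[h]
\caption{Simulating $n$ keyed users with $N<n$ workers}\label{alg:sim}
\begin{algorithmic}[1]
\STATE Each worker has $m=\lceil2n/N\rceil$ slots. Public coins place the $n$ keyed users in distinct, uniformly random slots.
\STATE Each worker privately draws $y\in\{0,1\}^m$ with probability $\psi(|y|)\,u^{|y|}(1-u)^{m-|y|}$.
\STATE If her value is $v$ and user $i$ occupies her slot $l$, she plays $s_i^{y_l}(v)$ on behalf of $i$.
\STATE The server applies the original output rule to the resulting transcript, ignoring the placement.
\end{algorithmic}
\end{algorithm}

\textbf{Interpretation of Theorem~\ref{thm:comp}.} Given the placement, the users of one worker are dependent, and the errors of the $N$ workers can add up. The simulated protocol, however, never looks at the placement. Even when the slots of all other users are known, user $i$ may belong to any of $\Omega(N)$ workers. The errors of these workers have mean zero and are uncorrelated under any interaction, so averaging over them gains a factor $1/N$. The resulting bound for the entire transcript is $\KL\le72\,n\rho/N$.

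\subsection{Trading Budget for Users}

Theorem~\ref{thm:comp} replaces many users with a small budget by few users with a constant budget. The reverse exchange is also possible without extra rounds.

\begin{theorem}[\textbf{From Constant to Small Budget}]\label{thm:dil}
There is an absolute constant $C$ such that, for $\epsilon\le1$ and $\delta\in(0,1)$, every $r$-round $\frac15$-LDP plain protocol with $N$ users is $\delta$-simulated by an $r$-round $\epsilon$-LDP plain protocol with at most $CrN/(\delta\epsilon^2)$ users, each of whom sends at most one bit.
\end{theorem}
\begin{proof}See Appendix~\ref{app:dil}.\end{proof}

\section{Consequences for Sample Complexity}

A \emph{task} is a class of laws $P$ on $\mathcal V$ together with a set of acceptable outputs for each $P$. Fix a task and a failure probability $\beta$. Let $S_r(\epsilon)$ be the least number of users of an $r$-round $\epsilon$-LDP plain protocol that succeeds with probability at least $1-\beta$ for every $P$ in the class. Define $K_r(\epsilon,f)$ in the same way for keyed protocols with $f$ known, and $S_\sym$ and $K_\sym$ for symmetric protocols. Treating $\bot$ as a fixed value shows that $K_r(\epsilon,1)=S_r(\epsilon)$.

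For a general task, repetition need not reduce the failure probability. We therefore fix $\delta,\eta\in(0,1)$ and write $A\lesssim B$ if $A$ at failure probability $\beta+\delta$ is at most $C(\delta,\eta)$ times $B$ at failure probability $\beta$. Put $\epsilon^\pm=\ln(1+(1\pm\eta)\lambda)$.

\begin{theorem}[\textbf{The Price of Hiding a Key}]\label{thm:law}
The following hold for every task, every $\beta$, every $f\in(0,1]$ and every $r\ge1$.

(a) For every $\epsilon>0$,
\begin{gather*}
\frac{S_\sym(\epsilon^+)}{w}\lesssim K_\sym(\epsilon,f)\lesssim\frac{S_\sym(\epsilon^-)}{w},\\
\frac{S_r(\epsilon^+)}{w}\lesssim K_r(\epsilon,f)\lesssim\frac{(1+\epsilon^-)\,S_r(\epsilon^-/2)}{w}.
\end{gather*}
For $r=1$, the budget $\epsilon^-/2$ may be replaced by $\epsilon^-$.

(b) If $f(e^\epsilon-1)\le1/10$, then
\[
\frac{S_r(1/5)}{\rho}\lesssim K_r(\epsilon,f)\lesssim\frac{r\,S_r(1/5)}{\rho}.
\]

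(c) If $\epsilon\le1/5$, then
\[
\frac{S_r(1/5)}{f^2\epsilon^2}\lesssim K_r(\epsilon,f)\lesssim\frac{r\,S_r(1/5)}{f^2\epsilon^2}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:law}.\end{proof}

\textbf{Interpretation of Theorem~\ref{thm:law}.} The behavior changes near $\epsilon=\ln(1/f)$. Above this point $f\le w\le2f$, and $\epsilon_f$ is within $\ln2$ of $\epsilon-\ln(1/f)$. The server then gets the use of a constant fraction of the holders, and the key costs about $\ln(1/f)$ of their budget. Well below this point, the cost is paid in users. For $1\le\epsilon\le\ln(1/(10f))$, the population is worth about $nf^2e^\epsilon$ plain users with a constant budget, and for small $\epsilon$ it is worth about $nf^2\epsilon^2$.

\textbf{Example: Vector Values.} Let the values lie in the unit ball of $\mathbb R^D$. The task is to estimate their mean within a sufficiently small Euclidean distance $\alpha$, with a small constant failure probability. The plain sample complexity at budget $\epsilon'$ is $\Theta(D/(\alpha^2\min\{\epsilon',\epsilon'^2,D\}))$. The upper bound is attained by a symmetric protocol \cite{cko}. The lower bound holds under full interaction, by the Assouad-type bound of \cite{dr} and the non-private bound $\Omega(1/\alpha^2)$. Apply (b) when $\lambda\le1/10$ and (a) otherwise, using one round for the upper bounds. For all $\epsilon$, $f$ and $r$ this gives
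\[
K_r(\epsilon,f)=\Theta\Big(\frac{D}{\alpha^2\rho\,\min\{1+\epsilon_f,\,D\}}\Big).
\]
More generally, when $\lambda\le1/10$, part (b) shows that interaction can help with a hidden key only if it already helps for the plain task.

\section{Conclusion}

We have reduced key-value data collection with i.i.d.\ users to value collection, in both directions and independently of the task. Among symmetric protocols with one pair per user, a PCKV-style correlated perturbation is optimal for every task, up to a constant factor in the number of users and arbitrarily small fixed changes in the value budget and the failure probability. The lower bounds hold with the same constants for fully interactive protocols.

We have not optimized the constants. We do not know whether the factor $r$ in Theorem~\ref{thm:dil}, the halving of the budget for interactive protocols in Theorem~\ref{thm:law}(a), or the slack $\eta$ can be removed. A task-independent characterization for users with several pairs also remains open.

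\begin{thebibliography}{99}\small
\bibitem{bbg} B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.
\bibitem{blanket} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.
\bibitem{bs} R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In \emph{STOC}, 2015.
\bibitem{bb} S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. In \emph{FOCS}, 2020.
\bibitem{bm} M. Braverman and J. Mao. Simulating noisy channel interaction. In \emph{ITCS}, 2015.
\bibitem{bns} M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In \emph{PODS}, 2018.
\bibitem{cko} W.-N. Chen, P. Kairouz, and A. \"Ozg\"ur. Breaking the communication-privacy-accuracy trilemma. In \emph{NeurIPS}, 2020.
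\bibitem{djw} J. Duchi, M. Jordan, and M. Wainwright. Local privacy and statistical minimax rates. In \emph{FOCS}, 2013.
\bibitem{dr} J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{enu} A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}, 2020.
\bibitem{fr} R. Friedberg and R. Rogers. Privacy aware experimentation over sensitive groups: A general chi square approach. arXiv:2208.08564, 2022.
\bibitem{pckv} X. Gu, M. Li, Y. Cheng, L. Xiong, and Y. Cao. PCKV: Locally differentially private correlated key-value data collection with optimized utility. In \emph{USENIX Security}, 2020.
\bibitem{jmnr} M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In \emph{FOCS}, 2019.
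\bibitem{jmr} M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. In \emph{SODA}, 2020.
\bibitem{kov} P. Kairouz, S. Oh, and P. Viswanath. Secure multi-party differential privacy. In \emph{NeurIPS}, 2015.
\bibitem{klnrs} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011.
\bibitem{ko} M. Keane and G. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4(2), 1994.
\bibitem{khj} I. Kontoyiannis, P. Harremo\"es, and O. Johnson. Entropy and the law of small numbers. \emph{IEEE Trans. Inf. Theory}, 51(2), 2005.
\bibitem{naim} C. Naim, R. D'Oliveira, and S. El Rouayheb. Private multi-group aggregation. arXiv:2106.04467, 2021.
\bibitem{oww} O. Ohrimenko, A. Wirth, and H. Wu. Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data. In \emph{PODS}, 2022.
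\bibitem{vw} S. Vadhan and T. Wang. Concurrent composition of differential privacy. In \emph{TCC}, 2021.
\bibitem{wang} S. Wang et al. Differentially private numerical vector analyses in the local and shuffle model. arXiv:2304.04410, 2023.
\bibitem{privkv} Q. Ye, H. Hu, X. Meng, and H. Zheng. PrivKV: Key-value data collection with local differential privacy. In \emph{IEEE S\&P}, 2019.
\bibitem{zhou} M. Zhou, T. Wang, T-H. H. Chan, G. Fanti, and E. Shi. Locally differentially private sparse vector aggregation. In \emph{IEEE S\&P}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:priv}}\label{app:priv}

Since $1-a\le\lambda/(1+\lambda)$, we have
\[
\frac{b(1-a)}f\le\frac{\xi w\lambda}{f(1+\lambda)}=\xi(1-e^{-\epsilon}),\qquad ba\le\xi<\tfrac12 .
\]
So the flag probabilities are valid, and the holder's strategy exists by (F2).

Compare the weight of any input with the weight of the empty input. Both are products over keys, and only the factor of the held key differs. If that coordinate is flagged, the two factors are $b[a\nu+(q(v)-a\nu)/f]$ and $ba\nu$. By \eqref{eq:anchor} their ratio lies in $[1,\,1+(1-2\xi)(e^\epsilon-1)]$. If it is blank, the ratio is $1-b(1-a)/(f(1-ba))$, which lies in $[1-2\xi(1-e^{-\epsilon}),\,1]$. The ratio of the weights of any two inputs is therefore at most
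\[
\frac{1+(1-2\xi)(e^\epsilon-1)}{1-2\xi(1-e^{-\epsilon})}=e^\epsilon. \tag*{\qedsymbol}
\]

\section{Proof of Theorem~\ref{thm:mech}}\label{app:mech}

Assume $N\ge1$. Set $\xi=\eta/3$, $\mu_0=(1-2\xi)\lambda$ and $\gamma=\mu_0/(1+\mu_0)$. We use $n_1$ calibration users and $n_2$ main users. All run Algorithm~\ref{alg:mech} with $\mu_0$-anchored roles, so Theorem~\ref{thm:priv} gives privacy. The protocol for a key reads only the coordinates of that key. Fix a key with $f_k=\theta f$, where $\theta\ge1$, and write $\bar q=\E_{V\sim P_k}q(V)$. Averaged over the input, a flagged coordinate has weight
\begin{equation}\label{eq:theta}
b\,[\,a\nu+\theta(\bar q-a\nu)\,].
\end{equation}

\textbf{Step 1. The case $\theta=1$.} Each main user is flagged with probability $b$ and then plays $\bar q$. Flagged users whom the server does not select say nothing more on this coordinate.

If $\Pi_k$ is symmetric, give its role to all main users and select the first $N$ flagged ones. By Chebyshev's inequality, $n_2=O_\delta(N/b)$ provides enough of them except with probability $\delta/3$.

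In general, replace each role $(q,\nu,a)$ by $q^\sharp(v)=(q(v)-\xi a\nu)/(1-\xi a)$. This role is $\mu/(1-\xi)$-anchored, and $\mu/(1-\xi)\le\mu_0$. Give it to its own group of $\lceil b^{-1}\ln((1+\mu)/\xi)\rceil$ users. The probability that none of them is flagged is at most $\xi/(1+\mu)\le\xi a$. The server declares the role vacant in that event, and also with a suitable probability otherwise, so that it is vacant with probability exactly $\xi a$. It plays $\nu$ itself in a vacant role, and otherwise selects the first flagged user. The role is thus played with the strategy $(1-\xi a)\bar q^\sharp+\xi a\nu=\bar q$. This simulates $\Pi_k$ exactly, with $n_2=O_\eta(N(1+\ln(1+\mu))/w)$.

\textbf{Step 2. Estimating $\theta$.} Calibration users receive the role that sends a constant message, with $a=1-\gamma$. By \eqref{eq:theta} each is flagged with probability $b(1+(\theta-1)\gamma)\le b\theta$. The number of flags gives an unbiased estimate $\tilde\theta$ with variance at most $\theta/(n_1b\gamma^2)$. Except with probability $\delta/3$,
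\[
|\tilde\theta/\theta-1|\le\omega:=\big(3/(\delta n_1b\gamma^2)\big)^{1/2}.
\]
Let $t=1/\max\{1,\tilde\theta\}$ if $\omega\le1/2$, and $t=0$ otherwise. In both cases $\zeta=t\theta-1$ satisfies $|\zeta|\le2\omega$ on this event.

After the first round, the server independently replaces each main coordinate, with probability $1-t$, by a non-holder whom it plays itself. It then proceeds as in Step 1. The replacement changes $\theta$ to $1+\zeta$ in \eqref{eq:theta}.

\textbf{Step 3. The effect of $\zeta$.} Condition on $t$, and compare the transcript of the main coordinates after replacement with the ideal transcript, in which $\zeta=0$. By (F1) the likelihood ratio is $\prod_i(1+\zeta g_i)$. Here, in terms of the role given to user $i$,
\[
g_i=\frac{\bar q-a\nu}{\bar q}\in[0,\gamma]\ \text{ if $i$ is flagged},\qquad g_i=-\frac{b(1-a)}{1-b}\ \text{ otherwise}.
\]
Let $\E_i$ refer to the experiment in which only user $i$ is ideal. The actual law has density $1+\zeta g_i$ relative to it, so $\E_i[\zeta g_i]=0$. Using $\ln(1+x)\le x$,
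\[
\KL\le\sum_i\E_i[\zeta g_i(1+\zeta g_i)]=\zeta^2\sum_i\E_ig_i^2
\le4\omega^2n_2\Big(b\gamma^2+\frac{b^2\gamma^2}{1-b}\Big)\le\frac{24\,n_2}{\delta n_1}.
\]
Taking $n_1=\lceil108\,n_2/\delta^3\rceil$ makes the TV distance at most $\delta/3$. The three errors add up to at most $\delta$. \qed

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

Let $T\sim\mathrm{Bin}(m,u)$ and $T'\sim\mathrm{Bin}(m-1,u)$. For integers $j_0$ and $W\ge1$, let $g(j)$ be $j$ clipped to $[j_0,j_0+W]$, and put
\[
\pi=\Pr(j_0\le T'<j_0+W),\qquad \psi(j)=1+\frac\kappa\pi\big(g(j)-\E g(T)\big).
\]
Both expectation identities hold, and $0\le\Delta\psi\le\kappa/\pi$. It remains to choose the window.

\textbf{Case 1: $mw\le\eta/4$.} Then $\kappa u\le w\le1/4$. Take $j_0=0$ and $W=1$. We have $\pi\ge1-mu\ge3/4$ and $\min\psi\ge1-m\kappa u/\pi\ge2/3$. By \eqref{eq:kappa},
\[
\frac{\max\psi}{\min\psi}-1\le\frac{\kappa}{\pi-m\kappa u}\le\frac{\lambda}{(1-u)(1-mw)}\le\frac{\lambda}{(1-\eta/4)^2}\le\lambda'.
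\]

\textbf{Case 2: $mw>\eta/4$.} Then $\lambda/(1+\lambda)=\sqrt{\rho/w}\le\tau\sqrt{4c/\eta}=2^{-9}\tau$, so $\kappa\le2\lambda\le\tau/128$. In particular $\kappa u\le1/2$. Take $W=2\lfloor\tau/(16\kappa)\rfloor$ and $j_0=\lfloor\E T'\rfloor-W/2$. Then $W\ge16$ and $\tau/(16\kappa)\le W\le\tau/(8\kappa)$. By Chebyshev's inequality and \eqref{eq:kappa},
\[
1-\pi\le\frac{mu}{(W/4)^2}\le\frac{2^{12}m\kappa^2u}{\tau^2}\le\frac{2^{14}m\rho}{\tau^2}\le\frac12 .
\]
So $\max\psi-\min\psi\le2\kappa W\le\tau/4$. Hence $\min\psi\ge3/4$ and $\max\psi/\min\psi\le1+\tau/3$. \qed

\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

If $q_i(\bot;h)=0$, then all the strategies of user $i$ considered here vanish at $h$, and we discard $h$. Define
\[
Q_0(h)=\prod_iq_i(\bot;h),\qquad p_i(v;h)=\frac{u\,s_i^1(v;h)}{q_i(\bot;h)} .
\]
By \eqref{eq:kov}, we have $p_i\in[0,1]$, $p_i(v;\emptyset)=u$, and
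\begin{equation}\label{eq:p}
u\,s_i^1(v)=q_i(\bot)\,p_i(v),\qquad(1-u)\,s_i^0(v)=q_i(\bot)\,(1-p_i(v)).
\end{equation}
Write $\E_V$ for the average over $V\sim P$ with everything else fixed. Since $q_i(v)-q_i(\bot)=(1-2u)(s_i^1(v)-s_i^0(v))$ and $f(1-2u)/(u(1-u))=\kappa$, a keyed user plays the average strategy $q_i(\bot)L_i$, where
\[
L_i(h)=1+\kappa\,\E_V[\,p_i(V;h)-u\,]\ge1-\kappa u>0 .
\]
The law of the true transcript is $\Real=Q_0\prod_iL_i$.

\textbf{Step 1. Two easy cases.} Suppose that $n\rho\le\delta^2/4$. We claim that sampling from $Q_0$, which needs no users, is a $\delta$-simulation. If $\lambda\ge1$, then $\Real\ge(1-\kappa u)^nQ_0$, so the TV distance is at most $n\kappa u\le2n\rho\le\delta$. If $\lambda\le1$, let $\E_i$ refer to the true protocol with the input of user $i$ set to $\bot$. Then $\E_ip_i(v)=u$ by \eqref{eq:p}, so $\E_iL_i=1$ and $\E_i(p_i(v)-u)^2\le u$. Hence
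\[
\KL(\Real\|Q_0)\le\sum_i\E_i[L_i(L_i-1)]=\sum_i\E_i(L_i-1)^2\le n\kappa^2u\le4n\rho\le\delta^2 .
\]

From now on let $n\rho>\delta^2/4$. Put $N=\lceil C_0n\rho/\tau^2\rceil$ with $C_0=\max\{36/\delta^2,3/c\}$. Then $N\le(C_0+4/\delta^2)n\rho/\tau^2$, as required.

If $N\ge n$, let plain user $i$ play $\tilde q_i(v)=fq_i(v)+(1-f)q_i(\bot)$. This simulation is exact. It is $\epsilon_f$-LDP because
\begin{equation}\label{eq:sub}
\tilde q_i(v)-\tilde q_i(v')\le f(e^\epsilon-1)\min\{q_i(v'),q_i(\bot)\}\le\lambda\,\tilde q_i(v').
\end{equation}
So assume $N<n$. Then $2\le m\le3n/N$, hence $m\rho\le c\tau^2$, and we can run Algorithm~\ref{alg:sim} with the function $\psi$ of Lemma~\ref{lem:psi}.

\textbf{Step 2. Privacy and the simulated law.} Define the symmetric multilinear function
\[
F(x_1,\dots,x_m)=\sum_{y\in\{0,1\}^m}\psi(|y|)\prod_l x_l^{y_l}(1-x_l)^{1-y_l}.
\]
Let $A$ be the placement. For worker $j$, let $F_j(v;h)$ be the value of $F$ with $x_l=p_i(v;h)$ if user $i$ occupies her slot $l$, and $x_l=u$ if that slot is free. By \eqref{eq:p}, her weight on input $v$ is
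\[
F_j(v;h)\prod_{i\text{ placed with }j}q_i(\bot;h).
\]
Since $\min\psi\le F_j\le\max\psi$, the protocol is $\ln(1+\lambda')$-LDP. It has $r$ rounds. If the keyed protocol is symmetric, each worker can play all $m$ slots and the server can discard the free ones. This gives a symmetric protocol with the same privacy bound and the same output law.

Put $H_j=\E_VF_j(V)\ge1/2$. The joint law of the placement and the history is
\[
\Sim(A,h)=\Pr(A)\,Q_0(h)\prod_jH_j(A,h).
\]
We will bound the divergence of the marginal $\Sim(h)$ from $\Real(h)$.

\textbf{Step 3. Removing one user.} Fix $i$, and let $A^-$ be the placement of the other users. Let $F_j^-$ and $H_j^-$ be computed with user $i$ absent. Then
\[
Q_i(A^-,h)=\Pr(A^-)\,Q_0(h)\prod_jH_j^-
\]
is the law of the simulation in which user $i$ is played by an outsider with input $\bot$.

Given $A^-$, user $i$ is placed with worker $j$ with a probability $\pi_j$ proportional to the number of her free slots. Thus $\pi_j\le m/(Nm-n+1)\le2/N$. For a worker with a free slot, let $D_j(v;h)$ be the partial derivative of $F$ in that slot, at the point defining $F_j^-(v;h)$. By symmetry it is the same for all her free slots. It is an average of values of $\Delta\psi$, so $0\le D_j\le2\kappa$.

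By multilinearity, placing $i$ with $j$ changes $F_j^-(v)$ to $F_j^-(v)+D_j(v)(p_i(v)-u)$. Averaging over the slot of $i$ gives $\Sim(A^-,h)=Q_i(A^-,h)\,M_i(A^-,h)$, where
\begin{equation}\label{eq:M}
M_i=1+\E_V\big[G(V)\,(p_i(V)-u)\big],\qquad G(v)=\sum_{j:\,\pi_j>0}\pi_j\frac{D_j(v)}{H_j^-}.
\end{equation}
So $M_i$ is $L_i$ with the constant $\kappa$ replaced by $G(V)$.

\textbf{Step 4. An entropy inequality.} We claim that
\begin{equation}\label{eq:han}
\KL(\Sim\|\Real)\le\sum_i\E_{Q_i}\frac{(M_i-L_i)^2}{L_i},
\end{equation}
where the left side compares transcript laws and the right side is evaluated at the complete transcript.

Reveal $A^-$ first and then the messages one at a time. Under $Q_i$, both $M_i$ and $L_i$ are positive martingales starting from $1$. Indeed, $Q_iM_i$ is the simulated law, and $Q_iL_i$ is the law in which the outsider is a true keyed user. Put $\Phi_i=M_i\ln(M_i/L_i)$.

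Consider a step at which user $i$ speaks after history $h$, and let $\sigma(z)=q_i(\bot;hz)/q_i(\bot;h)$. Her message has law $\sigma(z)$ under $Q_i$, law $\sigma(z)M_i(hz)/M_i(h)$ under $\Sim$ given $(A^-,h)$, and law $\sigma(z)L_i(hz)/L_i(h)$ under $\Real$. By convexity of $\KL$, the contribution of this step to the chain rule for $\KL(\Sim\|\Real)$ is at most
\begin{align*}
\E_{\Sim}\,\KL\big(\Sim(\cdot\mid A^-,h)\,\big\|\,\Real(\cdot\mid h)\big)
&=\E_{Q_i}\sum_z\sigma(z)M_i(hz)\ln\frac{M_i(hz)\,L_i(h)}{M_i(h)\,L_i(hz)}\\
&=\E_{Q_i}\big[\Phi_i(hz)-\Phi_i(h)\big].
\end{align*}
At a step of any other user, $L_i$ does not change. The expected increment of $\Phi_i$ is then nonnegative, because $\Phi_i$ is convex in the martingale $M_i$. The steps of user $i$ therefore contribute at most the final value of $\E_{Q_i}\Phi_i$ in total. Finally, $\Phi_i\le(M_i-L_i)^2/L_i+(M_i-L_i)$, and the last term has mean zero. Summing over $i$ proves \eqref{eq:han}.

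\textbf{Step 5. The workers' errors are uncorrelated.} Fix $i$, $A^-$ and $v$, and let the outsider play an arbitrary strategy $s$. The transcript then has law
\begin{equation}\label{eq:out}
s(h)\prod_{i'\ne i}q_{i'}(\bot;h)\prod_jH_j^-(h).
\end{equation}
Write $\E^s$ for the expectation under this law.

Suppose that a worker $j$ with a free slot is instead given the value $v$, ignores that slot, and draws the bits of her other $m-1$ slots with probability
\[
\kappa^{-1}\Delta\psi(|y|)\,u^{|y|}(1-u)^{m-1-|y|}.
\]
This is a probability distribution by Lemma~\ref{lem:psi}. The change replaces the factor $H_j^-$ in \eqref{eq:out} by $D_j(v)/\kappa$. Making it for one worker, or for two distinct workers, again yields a law of total mass one. Therefore
\[
\E^s\frac{D_j(v)}{H_j^-}=\kappa,\qquad
\E^s\frac{D_j(v)\,D_{j'}(v)}{H_j^-\,H_{j'}^-}=\kappa^2\quad(j\ne j').
\]
The ratios $D_j(v)/H_j^-$ are thus uncorrelated. They lie in $[0,4\kappa]$ and have mean $\kappa$, so each has variance at most $3\kappa^2$. Put $R(v)=G(v)-\kappa$. Since $\sum_j\pi_j^2\le2/N$, we obtain $\E^sR(v)^2\le6\kappa^2/N$ for every $s$. Apply this with $s=q_i(\bot)$ and with $s=s_i^1(v)$, and average over $A^-$. By \eqref{eq:p},
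\begin{equation}\label{eq:var}
\E_{Q_i}R(v)^2\le\frac{6\kappa^2}N,\qquad \E_{Q_i}\big[R(v)^2p_i(v)\big]\le\frac{6\kappa^2u}N .
\end{equation}

\textbf{Step 6. Conclusion.} Let $\bar p=\E_Vp_i(V)\in[0,1]$. By \eqref{eq:M} and the Cauchy--Schwarz inequality,
\[
(M_i-L_i)^2=\big(\E_V[R(V)(p_i(V)-u)]\big)^2\le2\bar p\,\E_V[R(V)^2p_i(V)]+2u^2\,\E_VR(V)^2 .
\]
We have $L_i=1-\kappa u+\kappa\bar p\ge1/2$. Also $\bar p/L_i$ increases with $\bar p$, so it is at most $1/(1+\kappa(1-u))=1/(1+\lambda)$. Using \eqref{eq:var}, then $u(1+\lambda)\le1$, and then \eqref{eq:kappa},
\[
\E_{Q_i}\frac{(M_i-L_i)^2}{L_i}\le\frac{6\kappa^2}N\Big(\frac{2u}{1+\lambda}+4u^2\Big)\le\frac{36\,\kappa^2u}{N(1+\lambda)}\le\frac{72\rho}N .
\]
By \eqref{eq:han}, $\KL(\Sim\|\Real)\le72n\rho/N\le2\delta^2$ for every $P$. Pinsker's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dil}}\label{app:dil}

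\textbf{Step 1. An exact coin in one round.} Let $g:\mathcal V\to[-0.81,0.81]$. We produce a sign with mean exactly $\E_Vg(V)$ from a random number of fresh users. That number has mean $O(1/\epsilon^2)$, and it is drawn in advance from a law that does not depend on $g$ or $P$.

Let $t=\tanh(\epsilon/2)$ and $x=\E_Vg(V)/0.9\in[-0.9,0.9]$. A user with value $v$ sends a sign with mean $t\,g(v)/0.9$, which is $\epsilon$-LDP. Given $\omega\ge1$, put $\Lambda=10\omega^2/t^2$ and choose $\phi\in(0,\pi/2)$ with $\sin\phi=t/(10\omega)$. Let $Y$ be the sum of the signs of $\mathrm{Poisson}(\Lambda)$ users. Then
\[
\E e^{\mathrm i\phi Y}=\exp\big(\Lambda(\cos\phi-1)+\mathrm i\Lambda tx\sin\phi\big)=e^{-\Lambda(1-\cos\phi)}e^{\mathrm i\omega x}.
\]
Since $\Lambda(1-\cos\phi)\le\Lambda\sin^2\phi=0.1$, the variable $0.9\,e^{\Lambda(1-\cos\phi)}\sin(\phi Y)$ lies in $[-1,1]$. Unbiased rounding turns it into a sign with mean $0.9\sin(\omega x)$.

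The triangle wave $\frac8{\pi^2}\sum_{j\text{ odd}}(-1)^{(j-1)/2}j^{-2}\sin(\pi jx/2)$ equals $x$ on $[-1,1]$. Convolving it twice with the uniform law on $[-0.05,0.05]$ gives, for $|x|\le0.9$,
\[
x=\sum_{j\text{ odd}}c_j\sin\frac{\pi jx}2,\qquad c_j=\frac{8(-1)^{(j-1)/2}}{\pi^2j^2}\Big(\frac{\sin(\pi j/40)}{\pi j/40}\Big)^2 .
\]
Here $\sum_j|c_j|\le1$ and $\sum_jj^2|c_j|<\infty$. With probability $|c_j|$, run the procedure above with $\omega=\pi j/2$ and multiply the result by the sign of $c_j$. With the remaining probability, output a fair sign. The mean of the output is $0.9x=\E_Vg(V)$, and the expected number of users is $O(1/t^2)=O(1/\epsilon^2)$.

\textbf{Step 2. Simulating a message.} Given the earlier rounds, the messages of a round are independent by (F1), so we may simulate them in parallel. Fix $v_0\in\mathcal V$, a user $i$ and the history $h$ of the earlier rounds. Let $\sigma$ be the law of her next message on input $v_0$. Let $U(v)=q_i(v;h)/q_i(v_0;h)$, and let $U_z(v)$ be the same ratio after she sends $z$. Both lie in $[e^{-1/5},e^{1/5}]$. Write $\bar U$ and $\bar U_z$ for their means under $P$. The message to be simulated has law $\sigma(z)\bar U_z/\bar U$, and $\sum_z\sigma(z)\bar U_z=\bar U$.

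The server draws $z,z'\sim\sigma$ independently, and $J\ge0$ with $\Pr(J=j)=2^{-j-1}$. By Step 1 it obtains one sign for $g=2(U_z-U_{z'})$ and $J$ independent signs for $g=2(1-U)$. Both functions are bounded by $0.81$ in absolute value. Given $z,z'$, the product of these signs has mean
\[
\sum_{j\ge0}(\bar U_z-\bar U_{z'})(1-\bar U)^j=\frac{\bar U_z-\bar U_{z'}}{\bar U}.
\]
The server posts $z$ if the product is $+1$, and $z'$ otherwise. A given message $z$ is posted with probability
\[
\sigma(z)\Big[\frac12\Big(1+\frac{\bar U_z-\bar U}{\bar U}\Big)+\frac12\Big(1-\frac{\bar U-\bar U_z}{\bar U}\Big)\Big]=\sigma(z)\frac{\bar U_z}{\bar U},
\]
as required.

This simulates all $rN$ messages exactly, in $r$ rounds, with $O(rN/\epsilon^2)$ users in expectation. The numbers of users can all be drawn before the first round. If their total exceeds $1/\delta$ times its mean, the server gives an arbitrary output. By Markov's inequality this has probability at most $\delta$. \qed

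\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

A $\delta$-simulation raises the failure probability by at most $\delta$. When we compose two simulations, we use $\delta/2$ for each.

(a) For the lower bounds, apply Theorem~\ref{thm:comp} with $\lambda'=(1+\eta)\lambda$ and note that $\rho\le w\min\{1,\lambda\}^2$. For the upper bounds, apply Theorem~\ref{thm:mech} with one key and $\mu=(1-\eta)\lambda$. One-round $\epsilon^-$-LDP protocols and arbitrary $(\epsilon^-/2)$-LDP protocols have $\mu$-anchored roles. Since $f$ is known, no calibration users are needed, and a symmetric plain protocol yields a symmetric keyed one.

(b) For the lower bound, apply Theorem~\ref{thm:comp} with $\lambda'=e^{1/5}-1\ge2\lambda$. For the upper bound, start from a $\frac15$-LDP plain protocol with $N$ users. Theorem~\ref{thm:dil} gives a $(\lambda/8)$-LDP plain protocol with $O_\delta(rN/\lambda^2)$ users. Its roles are $(\lambda/2)$-anchored, because $e^{\lambda/4}-1\le\lambda/2$. Theorem~\ref{thm:mech} with $\eta=1/2$ then gives a keyed protocol with $O_\delta(rN/(\lambda^2w))$ users, and $\lambda^2w\ge\rho$. This upper bound is valid for all $\lambda\le1$.

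(c) For $\epsilon\le1/5$ we have $\lambda\le1$ and $\rho=\Theta(f^2\epsilon^2)$, so the upper bound was just proved. The lower bound follows from (b) if $\lambda\le1/10$. Otherwise $f\epsilon$ is bounded below by an absolute constant, and the exact simulation in \eqref{eq:sub} gives $S_r(1/5)\le S_r(\epsilon_f)\le K_r(\epsilon,f)$. \qed

\end{document}
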